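\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Query}{\mathrm{Query}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Query-Optimal Reinforcement Learning from Human Feedback\\ in Near-Linear Memory}
\author{Claude}
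\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provably query-efficient methods for reinforcement learning from human feedback (RLHF) use a $d\times d$ covariance matrix or a version space to decide when to ask for a label. Large models can afford neither, so practical methods use heuristics instead. We show that near-linear memory suffices. For linear contextual dueling bandits with i.i.d.\ contexts from an arbitrary distribution, we give an algorithm, APOS, that keeps polylogarithmically many parameter vectors, trains each by one pass of stochastic gradient descent, and stores no data. With Bradley--Terry labels, and fewer than five labels per queried pair on average, it makes $\tilde O(d/\Delta^2)$ queries and has regret $\tilde O(\min\{\sqrt{dT},d/\Delta\})$, where $\Delta$ is the sub-optimality gap. Its queries, regret and memory are simultaneously optimal up to logarithmic factors. With one label per pair and a general link function, it matches the $\tilde O(d^2/\Delta^2)$ queries and $\tilde O(d^2/\Delta)$ regret of Ji, He and Gu (2024) in the same memory. As a consequence, linear contextual bandits with i.i.d.\ contexts admit $\tilde O(\sqrt{dT})$ regret in $\tilde O(d)$ memory, with only logarithmic dependence on the number of actions and no spectral assumption.
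\end{abstract}

\section{Introduction}

Preference labels are expensive, so an alignment method should request one only when it cannot infer the answer. \citet{ji} studied this problem in a contextual dueling bandit with $d$-dimensional linear rewards. Their algorithm APPO queries a pair of responses with feature difference $z$ when $z^\top\Sigma^{-1}z$ is large, where $\Sigma$ is the covariance matrix of earlier queries. It needs only $\tilde O(d^2/\Delta^2)$ labels.

When $d$ is the number of trainable parameters, storing $\Sigma$ costs as much as storing $d$ copies of the model. The experiments of \citet{ji} use a different algorithm, ADPO, which queries when the predicted reward margin is small. ADPO is a plain gradient method, but the analysis of APPO does not cover it. Other provable methods are as costly as APPO, and other practical methods are as unproven as ADPO. This leads to the following question.
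\begin{center}
\emph{Can a gradient method that stores only a few copies of the model be provably query-efficient?}
\end{center}
We show that it can, and that it can even be query-optimal. Our algorithm is \textbf{A}ctive \textbf{P}reference \textbf{O}ptimization with \textbf{S}hadows (APOS). A \emph{shadow} is a model trained from a random start on pure noise, so it costs no human labels. APOS trains logarithmically many shadows, each on the pairs where the earlier ones make large predictions. It then queries a pair with a probability built from products of the shadows' squared predictions. Table~\ref{tab} summarizes the results.

\begin{itemize}
\item For Bradley--Terry feedback with a constant expected number of labels per query, APOS makes $O(d\log(AT)\log T/\Delta^2)$ queries, where $A$ is the number of actions and $T$ is the horizon. It stores $O(\log(AT)\log T)$ vectors and takes $\tilde O(d)$ time per action and round. Its regret is $\tilde O(\min\{\sqrt{dT},d/\Delta\})$. When best actions are unique, it does not need to know $\Delta$.
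\item With one label per query and a general link, APOS has the rates of APPO up to logarithmic factors, and the memory falls from $d^2$ to $\tilde O(d)$.
\item A variant removes $A$ from the query, regret and memory bounds at the price of a factor $d$ in the first two.
\end{itemize}
To our knowledge, no algorithm with $o(d^2)$ memory was known to achieve regret and query complexity polylogarithmic in $T$ for arbitrary context distributions, even with two actions.

\begin{table}[t]
\centering
\caption{Bounds up to logarithmic factors, for a constant parameter norm and link slope. Unbiased feedback includes Bradley--Terry feedback with fewer than five labels per query on average.}\label{tab}
\begin{tabular}{llccc}
\toprule
Algorithm & Feedback & Queries & Regret & Memory\\
\midrule
APPO \citep{ji} & one label, general link & $d^2/\Delta^2$ & $d^2/\Delta$ & at least $d^2$\\
APOS & one label, general link & $d^2/\Delta^2$ & $d^2/\Delta$ & $d$\\
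APOS & unbiased & $d/\Delta^2$ & $d/\Delta$ & $d$\\
APOS, no $\log A$ factors & unbiased & $d^2/\Delta^2$ & $d^2/\Delta$ & $d$\\
\midrule
Lower bound, $A=2$ & Bradley--Terry & $d/\Delta^2$ & $d/\Delta$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $\|v\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $a_+=\max\{a,0\}$. The order $\preceq$ is the positive semidefinite order. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(AT)$. For iterates $e_0,e_1,\dots,e_n$ we write $\bar e=n^{-1}\sum_{t=0}^{n-1}e_t$.

\section{Related Work}

\paragraph{Active Queries}
Selective sampling with elliptical confidence widths was developed by \citet{cgo} and \citet{dgs}. For preference feedback, \citet{sekhari} obtained gap-adaptive bounds that are polynomial in $A$ by maintaining a version space. \citet{ji} removed the polynomial dependence on $A$ for linear rewards. Recent methods based on experimental design \citep{zhaojun,brunskill} also use covariance matrices. Practical alternatives use margins \citep{ji,muldrew} or dropout \citep{mehta}. Label-efficient first-order learners are known for special distributions such as the uniform distribution on the sphere \citep{dkm}. \citet{hopkins} study bounded-memory active learning with enriched queries.

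\paragraph{Bandits with Little Memory}
Sketching the covariance matrix saves memory when its spectrum decays, but can give linear regret otherwise \citep{kuz}. The adaptive sketch of \citet{wen} avoids linear regret by growing to full size in the worst case. The gradient method of \citet{ding} assumes diverse contexts. Reductions to offline regression can be run with a low-memory regression routine. They give regret of order $\sqrt{AdT}$ \citep{falcon}, and $A$ can be replaced by $d$ through a spanner or design computed for each context \citep{xuzeevi,zhu}. These reductions use feedback in every round. What is new here is the query complexity, the gap-dependent regret, and the rate $\tilde O(\sqrt{dT})$ for many actions, all in near-linear memory.

\paragraph{Randomized Uncertainty and Optimal Design}
Models fitted to noise are an established measure of uncertainty \citep{osband,burda}. Closest to our shadows is the work of \citet{ash}, who approximate elliptical bonuses by regression on Gaussian noise. Their guarantees, like those for ensemble sampling \citep{janz}, concern exact least-squares solutions.

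Our query distribution adapts the multiplicative algorithm for optimal design \citep{titterington} as analyzed by \citet{ccly}. From that paper we take the averaging of the iterates, the telescoping argument, and the use of few Gaussian probes per iteration. It treats a fixed matrix, keeps one weight per row, and solves linear systems. Designs for random contexts were introduced by \citet{ruan}, whose policies are described by matrices. We add three things: a normalization within each context that bounds both queries and regret, a representation of the design by the probes alone, and a proof that one pass of SGD gives a valid probe. Lemma~\ref{lem:sgd} is a matrix form of the bound of \citet{bm}. Our treatment of nonlinear links by repeated least squares follows \citet{agarwal}.

\section{Preliminaries}

In each round $t=1,\dots,T$, where $T\ge2$, a context $x_t$ is drawn independently from an unknown distribution $\cD$. The learner picks actions $y_t^1,y_t^2$ from a finite set $\cA$ of size $A\ge2$, and decides whether to query. Rewards are $r(x,y)=\la\theta^*,\phi(x,y)\ra$ for a known feature map $\phi$ into $\R^d$.

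\begin{definition}[Gaps]
Let $\Delta(x,y)=\max_{y'}r(x,y')-r(x,y)$, and let $\Delta$ be the infimum of its nonzero values. Let $\Gap(x)$ be the difference between the two largest rewards at $x$, which is zero if they are tied.
\end{definition}

\begin{assumption}\label{as:bound}
For all $x,y$ we have $\|\phi(x,y)\|\le1/2$ and $\Delta(x,y)\le1$. Moreover $\|\theta^*\|\le B$ for a known $B\ge1$.
\end{assumption}

\begin{assumption}\label{as:feedback}
A query on $(x,y^1,y^2)$ returns a fresh random variable $U$ whose law depends only on this triple, with $\E U=\sigma(r(x,y^2)-r(x,y^1))$. One of the following holds.
\begin{itemize}
\item[(U)] \emph{Unbiased feedback.} The function $\sigma$ is the identity and $\E U^2\le8$.
\item[(L)] \emph{One label, general link.} We have $U\in\{0,1\}$, and the known function $\sigma$ satisfies $0<\kappa\le\sigma'\le1$ on $[-1,1]$. We extend $\sigma$ continuously to $\R$ with slope $1$.
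\end{itemize}
\end{assumption}

\begin{remark}\label{rem:models}
Model (L) is that of \citet{ji}, with the features rescaled and the slope also bounded above. Model (U) covers three cases.
\begin{enumerate}
\item For one label $o\in\{0,1\}$ with the linear link $a\mapsto(1+a)/2$, take $U=2o-1$.
\item For the Bradley--Terry link $a\mapsto1/(1+e^{-a})$, request independent labels on the pair until both answers have appeared. Lemma~\ref{lem:ibs} turns them into an unbiased $U$ at an expected cost below five labels.
\item In an ordinary linear contextual bandit whose observed rewards have second moment at most $2$, play $y^1$ or $y^2$ by a fair coin, as in \citet{kirschner}. Let $U$ be twice the observed reward, with a minus sign if $y^1$ was played.
\end{enumerate}
\end{remark}

Let $\Query(T)$ be the number of rounds with a query. We charge regret to both actions:
\[
\Reg(T)=\sum_{t=1}^T\big[\Delta(x_t,y_t^1)+\Delta(x_t,y_t^2)\big].
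\]
This dominates the one-action regret of \citet{ji} and the regret in the third case above. \emph{Memory} is the number of real numbers carried from one round to the next. The features of the current context can be read during its round and are unavailable afterwards.

\section{Algorithm}

APOS (Algorithm~\ref{alg}) works in epochs $m=1,2,\dots$. Epoch $m$ consists of blocks of $n=n_m=2^m$ rounds, and each block is one SGD run with step size $\eta=1/4$. A design phase first builds a query distribution without using labels. A fitting phase then queries from that distribution. Every function of $x$ below is evaluated on the current context from the stored vectors and is never tabulated.

\begin{algorithm}[t]
\caption{Active Preference Optimization with Shadows (APOS)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, tolerance $\epsilon\in[1/T,1]$, a grouping rule
\STATE Set $\Gamma_0\equiv0$
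\FOR{$m=1,2,\dots$, until $T$ rounds have been played}
\STATE Set $n=2^m$, define the anchor and groups from $\Gamma_{m-1}$, and set $p_1\equiv1/(KT)$
\FOR{$j=1,\dots,J$}
\STATE Train the shadow $g_j$ by \eqref{eq:shadow} on $n$ draws from $p_j$, and define $p_{j+1}$ by \eqref{eq:design}
\ENDFOR
\FOR{$j=1,\dots,J$}
\STATE Train the model $\theta_{m,j}$ by $R$ runs of \eqref{eq:fit} on draws from $\bar p=(p_1+\dots+p_J)/J$
\ENDFOR
\STATE Define $\Gamma_m$ by \eqref{eq:gap} and discard the shadows
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Anchor and Groups}
Epoch $m$ starts with a gap estimate $\Gamma_{m-1}(x,y)\in[0,1]$. The \emph{anchor} $a(x)$ is the first action, in a fixed order, whose estimated gap is zero. The learner plays $(a(x_t),a(x_t))$ whenever it does not query. Put $z(x,y)=\phi(x,y)-\phi(x,a(x))$.

The other actions are partitioned into at most $K$ groups. Group $i$ carries a distribution $\nu_i(\cdot|x)$ on its members. Define
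\[
M_i(x)=\E_{y\sim\nu_i(\cdot|x)}\big[z(x,y)z(x,y)^\top\big],\qquad w_i(x)=\epsilon+\min_{y\text{ in group }i}\Gamma_{m-1}(x,y).
\]
We require that every $y$ in group $i$ satisfies
\begin{equation}\label{eq:group}
z(x,y)z(x,y)^\top\preceq D\,M_i(x),\qquad \Gamma_{m-1}(x,y)+\epsilon\le2w_i(x).
\end{equation}
The default rule uses \emph{singleton groups}, for which $K=A$ and $D=1$. For very large action sets we use \emph{dyadic groups}. These collect the actions with the same value of $\lfloor\log_2(1+\Gamma_{m-1}(x,y)/\epsilon)\rfloor$ and take $\nu_i$ from Lemma~\ref{lem:kw}. Then $K=\lceil\log_2T\rceil+2$ and $D=2d$.

Let $p(\cdot|x)$ be nonnegative weights on the groups with sum at most one. A \emph{draw from $p$} in round $t$ selects group $i$ with probability $p(i|x_t)$, samples $y\sim\nu_i(\cdot|x_t)$, and sets $z_t=z(x_t,y)$. If no group is selected, then $z_t=0$.

\paragraph{Shadow Models}
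A shadow starts from $e_0\sim N(0,I)$ and regresses on independent noise $\xi_t\sim N(0,1)$:
\begin{equation}\label{eq:shadow}
e_t=e_{t-1}+\eta\big(\xi_t-\la z_t,e_{t-1}\ra\big)z_t,\qquad g=\bar e.
\end{equation}
Here $t$ counts rounds within the block. We will show that $\la g,v\ra^2$ can stand in for the elliptical width $v^\top(I+n\E[z_tz_t^\top])^{-1}v$.

\paragraph{Query Distribution}
Once $g_j$ is trained it is frozen, and the weights are updated by
\begin{equation}\label{eq:design}
s_j(x)=\sum_ip_j(i|x)\|g_j\|_{M_i(x)}^2,\qquad
p_{j+1}(i|x)=p_j(i|x)\,\frac{\|g_j\|^2_{M_i(x)}}{w_i(x)^2/\gamma+s_j(x)}.
\end{equation}
For singleton groups, $\|g_j\|_{M_i(x)}^2=\la g_j,z(x,y)\ra^2$. So an action gains weight when the shadow's prediction is large compared with its estimated gap. The term $s_j(x)$ keeps the total weight at most one. A shadow never influences its own training data, so it is Gaussian given those data. No data need to be stored, because the frozen shadows produce fresh draws from $p_j$ out of new contexts.

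\paragraph{Reward Estimator}
When a draw in the fitting phase selects an action $y$, the learner plays and queries $(a(x_t),y)$ with probability $1/\Lambda$. It sets $b_t=\Lambda U$ after a query and $b_t=0$ otherwise. Each model starts at $\theta=0$ and repeats the following run $R$ times, with $\psi_0=0$:
\begin{equation}\label{eq:fit}
\psi_t=\psi_{t-1}+\eta\Big[\big(b_t-\sigma(\la\theta,z_t\ra)-\la\psi_{t-1},z_t\ra\big)z_t-\lambda(\theta+\psi_{t-1})\Big],\qquad t=1,\dots,n.
\end{equation}
After each run, $\theta$ is replaced by $\theta+\bar\psi$. Under (U) this is plain averaged least-squares SGD. The new gap estimate uses the median of the $J$ models:
\begin{equation}\label{eq:gap}
\hat r_m(x,y)=\operatorname*{median}_{j\le J}\la\theta_{m,j},z(x,y)\ra,\qquad
\Gamma_m(x,y)=\min\Big\{1,\ \max_{y'}\hat r_m(x,y')-\hat r_m(x,y)\Big\}.
\end{equation}

\paragraph{Parameters}
Let $J$ be the least odd integer with $2^J\ge2KT^2$, and let $\gamma=2^{22}D\beta^2$. The remaining parameters are as follows.
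\begin{center}
\begin{tabular}{ccccc}
\toprule
Model & $\Lambda$ & $R$ & $\lambda$ & $\beta^2$\\
\midrule
(U) & $B^2$ & $1$ & $0$ & $64\Lambda$\\
(L) & $\max\{1,B^2/(\kappa^2d)\}$ & $\lceil(2/\kappa)\log T\rceil$ & $192/(\kappa^2n)$ & $48^2\Lambda d/\kappa^2$\\
\bottomrule
\end{tabular}
\end{center}
In the early epochs of model (L) where $\lambda>1$, we set $\theta_{m,j}=0$. We have not optimized the constants.

\section{Theoretical Analysis}\label{sec:main}

Define
\[
N=dDJ\log T\quad\text{under (U)},\qquad N=\kappa^{-3}d^2DJ\log^2T\quad\text{under (L)}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bound} and~\ref{as:feedback}, for every context distribution and every $\epsilon\in[1/T,1]$, APOS has the following properties.
\begin{enumerate}
\item[(a)] $\E\sum_{t=1}^T\sum_{k=1}^2\big(\Delta(x_t,y_t^k)-\epsilon\big)_+^2=O(\Lambda N)$.
\item[(b)] $\E\,\Query(T)=O(N/\epsilon^2)$. Moreover, for every $h\in(0,1]$,
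\[
\E\,\Query(T)\le T\Pr_{x\sim\cD}\big(\Gap(x)<h\big)+O(N/h^2).
\]
\item[(c)] The memory is $O(dJ\log T)$. With singleton groups this also bounds the working space within a round, and a round takes $O(AdJ^2)$ operations.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
With $\epsilon=1/T$,
\[
\E\,\Reg(T)=O\big(\min\{\sqrt{\Lambda NT},\ \Lambda N/\Delta\}\big),
\]
and $\E\,\Query(T)=O(N/\Delta^2)$ if every context has a unique best action. If ties are allowed, then $\epsilon=\max\{\Delta/2,1/T\}$ gives expected regret $O(\Lambda N/\Delta)$ and $O(N/\Delta^2)$ expected queries.
\end{corollary}

In particular, under (U) with singleton groups, $O(\log(AT)\log T)$ stored vectors suffice for
\[
\E\,\Query(T)=O\Big(\frac{d\log(AT)\log T}{\Delta^2}\Big),\qquad
\E\,\Reg(T)=O\Big(\frac{B^2d\log(AT)\log T}{\Delta}\Big).
\]
By Remark~\ref{rem:models}, the same memory gives regret $O(B\sqrt{dT\log(AT)\log T})$ in linear contextual bandits. With dyadic groups under (U), we have $N=O(d^2\log^2T)$ and memory $O(d\log^2T)$ for every $A$. That variant computes designs within each round, so its working space is not near-linear.

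A standard information argument shows that the bounds for singleton groups under (U) are tight up to logarithmic factors.

\begin{proposition}\label{prop:lower}
Let $0<\Delta\le d^{-1/2}$. There is a random instance with $A=2$, $B=1$, $\Gap\equiv\Delta$ and Bradley--Terry labels on which the following hold. A learner that uses at most $d/(2\Delta^2)$ labels in expectation, or at most $d/8$ bits of memory, has expected regret at least $\Delta T/4$. A learner whose queries each use at most five labels in conditional expectation has expected regret at least $\min\{\Delta T/4,\ d/(10\Delta)\}$.
\end{proposition}

\begin{remark}[Comparison with APPO]
Under (L) with singleton groups and constant $\kappa$, APOS makes $\tilde O(d^2/\Delta^2)$ queries for every $B$. Its regret is $\tilde O(d(d+B^2)/\Delta)$, which matches APPO for $B\le\sqrt d$. APPO keeps two advantages. Its high-probability bounds contain no $\log T$, and its regret is only logarithmic in $B$. Our bounds hold in expectation.
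\end{remark}

\begin{remark}[Precision]
Exact storage is not needed under (U). The SGD recursions are nonexpansive and have bounded second moments. So storing $O(\log(dBT))$ bits per coordinate changes each output by at most $1/T$ in norm, outside an overflow event of probability $1/T$. For a rounded shadow $\tilde g$, use $\|\tilde g\|_M^2+T^{-2}\tr M$ in \eqref{eq:design}. This lies between $\|g\|_M^2/2$ and $2\|g\|_M^2+3T^{-2}$, so only constants change in the proof.
\end{remark}

\section{Conclusion and Future Work}

With i.i.d.\ contexts and linear rewards, query-efficient RLHF does not need a covariance matrix. Logarithmically many models trained on noise determine a near-optimal query distribution, and SGD suffices to learn from it. Three questions remain open here. We obtain $\tilde O(d/\Delta^2)$ queries for the Bradley--Terry link only with repeated labels, and we do not know whether one label per pair suffices in near-linear memory. APOS enumerates the candidate responses, and a version that only samples them would be preferable. Finally, shadows make sense for neural reward models, but our analysis relies on linearity.

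\appendix

\section{Proof of Theorems in Section~\ref{sec:main}}\label{app:main}

We state five lemmas, which are proved in Appendix~\ref{app:lemmas}. The first bounds the error of averaged SGD in every direction.

\begin{lemma}\label{lem:sgd}
Let $(z_t,\xi_t)$ be i.i.d.\ with $\|z_t\|\le1$, $\E[\xi_t|z_t]=0$ and $\E[\xi_t^2|z_t]\le\rho$. Let $e_0$ be independent of them, with $\E e_0e_0^\top\preceq\rho I$. For $\lambda\in[0,1]$ let
\[
e_t=e_{t-1}+\eta\big[(\xi_t-\la z_t,e_{t-1}\ra)z_t-\lambda e_{t-1}\big].
\]
Put $H=\E z_tz_t^\top$, $V=I+nH$ and $G=H+\lambda I$. Then $\E\,\bar e\bar e^\top\preceq8\rho V^{-1}$. If $e_0=0$ and $\lambda>0$, then also $\E\|\bar e\|_G^2\le2\rho d/n$.
\end{lemma}

The second lemma shows that a shadow rarely understates the elliptical width.

\begin{lemma}\label{lem:anti}
Let $g$ be trained by \eqref{eq:shadow} on i.i.d.\ vectors $z_t$ with $\|z_t\|\le1$, and let $V=I+n\E z_tz_t^\top$. For every nonzero $M\succeq0$,
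\[
\E\Big[\big(\tr(MV^{-1})/\|g\|_M^2\big)^{1/4}\Big]\le2.
\]
\end{lemma}

In the next two lemmas we fix an epoch and condition on all earlier epochs. Define
\[
H_j=\E_{x\sim\cD}\sum_ip_j(i|x)M_i(x),\quad V_j=I+nH_j,\quad
\bar V=\frac1J\sum_{j=1}^JV_j,\quad \bar s(x)=\frac1J\sum_{j=1}^Js_j(x).
\]
Thus $H_j$ is the second moment of a draw from $p_j$, and $(\bar V-I)/n$ is that of a draw from $\bar p$. Epoch $m$ has the deterministic length $(R+1)Jn_m$. Hence every epoch that starts has $n_m\le T$, and there are at most $\log_2T$ epochs.

\begin{lemma}\label{lem:design}
For every $j\le J$, we have $\E\,\E_{x\sim\cD}s_j(x)\le8d/n$ and $\sum_ip_{j+1}(i|x)w_i(x)^2\le\gamma s_j(x)$. For every fixed context $x$ and group $i$, with probability at least $1-2^{-J}$,
\[
\tr\big(M_i(x)\bar V^{-1}\big)\le512\big(w_i(x)^2/\gamma+\bar s(x)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:fit}
Given the design phase, the models $\theta_{m,1},\dots,\theta_{m,J}$ are independent. For every $M\succeq0$ they satisfy $\E\|\theta_{m,j}-\theta^*\|_M^2\le\beta^2\tr(M\bar V^{-1})$.
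\end{lemma}

These two lemmas yield gap estimates with a small relative and additive error.

\begin{lemma}\label{lem:gap}
For $m=0$ and for each completed epoch $m$, there are events $\cE_m(x)$ and numbers $v_m(x)\ge0$, determined by the first $m$ epochs, with the following properties. For every $x$, $\Pr(\cE_m(x))\ge1-1/T$. Also $\E\,\E_{x\sim\cD}v_m(x)^2\le\gamma d/2^m$. On $\cE_m(x)$, every $y$ satisfies
\[
|\Gamma_m(x,y)-\Delta(x,y)|\le\Delta(x,y)/2+\epsilon/9+v_m(x).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round $t$ in epoch $m$. Write $x=x_t$, $n=n_m$, $\Gamma=\Gamma_{m-1}$, $v=v_{m-1}(x)$ and $\cE=\cE_{m-1}(x)$. The context $x$ is independent of the past, so Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:v}
\Pr(\cE^c)\le1/T,\qquad \E v^2\le2\gamma d/n.
\end{equation}
If $t$ is in the fitting phase, write $\bar p=p_1/J+p'$ with $p'=(p_2+\dots+p_J)/J$. We have $\sum_ip_1(i|x)\le1/T$ and $\epsilon\le w_i(x)\le2$. Lemma~\ref{lem:design} gives
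\begin{equation}\label{eq:cost}
\E\sum_ip'(i|x)w_i(x)^2\le8\gamma d/n.
\end{equation}
The epoch lengths and the parameter choices give
\begin{equation}\label{eq:sum}
\sum_m\ \sum_{t\text{ in epoch }m}\frac{\gamma d}{n_m}\le2\gamma dRJ\log_2T=O(\Lambda N).
\end{equation}

\emph{Part (a).} On $\cE$, every action satisfies $\Delta(x,y)\le2\Gamma(x,y)+2\epsilon/9+2v$. Therefore
\[
(\Delta(x,y)-\epsilon)_+^2\le8\Gamma(x,y)^2+8v^2.
\]
The anchor has $\Gamma=0$. Any other action is played only after being drawn from $\bar p$, and an action in group $i$ has $\Gamma\le2w_i$. By \eqref{eq:v} and \eqref{eq:cost},
\[
\E\sum_{k=1}^2\big(\Delta(x,y_t^k)-\epsilon\big)_+^2
\le\frac2T+16\,\E v^2+32\Big(\frac4T+\frac{8\gamma d}n\Big)
\le\frac{130}T+\frac{288\gamma d}n.
\]
Summing over $t$ and using \eqref{eq:sum} proves (a).

\emph{Part (b).} Queries occur only in the fitting phase. There the probability of a query is at most
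\[
\frac1T+\frac1\Lambda\,\E\sum_ip'(i|x).
\]
Since $w_i\ge\epsilon$, the expectation is at most $8\gamma d/(n\epsilon^2)$ by \eqref{eq:cost}. With \eqref{eq:sum} this proves the first bound, and also the second bound when $h\le\epsilon$.

Now let $h>\epsilon$. Suppose that $\cE$ holds, $\Gap(x)\ge h$ and $v\le h/8$. Then $\epsilon/9+v<h/4$. The anchor has $\Delta(x,a(x))<h/2$, so it is the best action. Every other action has $\Gamma(x,y)\ge\Delta(x,y)/2-h/4\ge h/4$. The groups exclude the anchor, so all of them have $w_i(x)\ge h/4$. Markov's inequality, \eqref{eq:v} and \eqref{eq:cost} now give
\[
\E\sum_ip'(i|x)\le\Pr(\Gap(x)<h)+\frac1T+\frac{64}{h^2}\cdot\frac{2\gamma d}n+\frac{16}{h^2}\cdot\frac{8\gamma d}n.
\]
Summing over $t$ and using $\Lambda\ge1$ proves (b).

\emph{Part (c).} The learner stores $J$ models per epoch, the $J$ current shadows, and $O(1)$ vectors for the current SGD run. With singleton groups, it computes the anchors of successive epochs at $x_t$ by one pass over the actions per epoch. It then computes $s_1(x_t),\dots,s_J(x_t)$ by one pass each, and makes the draw in one more pass. Each pass recomputes the gap estimate and the weight of each action in $O(dJ)$ operations and $O(d+J)$ extra space. There are $O(J+\log T)=O(J)$ passes.
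\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (a) and the Cauchy--Schwarz inequality give $\E\,\Reg(T)\le2\epsilon T+O(\sqrt{\Lambda NT})$. If $\Delta\ge2/T$, then both choices of $\epsilon$ are at most $\Delta/2$. Hence $\Delta(x,y)\le4(\Delta(x,y)-\epsilon)_+^2/\Delta$, and (a) gives regret $O(\Lambda N/\Delta)$. If $\Delta<2/T$, the regret is at most $2T\le4/\Delta$. The query bounds follow from (b), with $h=\Delta$ in the first case and $\epsilon\ge\Delta/2$ in the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the context $i$ be uniform on $\{1,\dots,d\}$. Let its two actions have features equal to $\pm1/2$ times the $i$-th basis vector. Draw $\theta^*$ uniformly from $\{\pm\Delta\}^d$. Let $W$ be the learner's state before a given round. Let $L$ be the expected total number of labels on pairs of distinct actions; other labels carry no information.

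Each of these labels has KL divergence at most $\tanh^2(\Delta/2)\le\Delta^2/4$ from a fair coin. By the chain rule, $I(\theta^*;W)\le L\Delta^2/4$. The mutual information is also at most the number of bits in $W$. So under either hypothesis of the first claim, $\sum_iI(\theta_i^*;W)\le I(\theta^*;W)\le d/8$. By the inequalities of Pinsker and Jensen, the first action is optimal with probability at most
\[
\frac12+\frac1d\sum_i\sqrt{I(\theta^*_i;W)/2}\le\frac34.
\]
This gives regret at least $\Delta T/4$. If instead $L>d/(2\Delta^2)$, a learner as in the second claim queries distinct actions at least $d/(10\Delta^2)$ times in expectation. Each such query costs regret $\Delta$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:sgd}}

Let $P_t=I-\eta(z_tz_t^\top+\lambda I)$, so that $e_t=P_te_{t-1}+\eta\xi_tz_t$. Since $0\preceq P_t\preceq I$, we have $\E P_t^2\preceq\E P_t\preceq I-\eta H$. If $\E e_{t-1}e_{t-1}^\top\preceq\rho I$, then independence and $\E[\xi_t|z_t]=0$ give
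\[
\E e_te_t^\top\preceq\rho(I-\eta H)+\eta^2\rho H\preceq\rho I.
\]
So this bound holds for all $t$.

Next write $e_t=(I-\eta G)e_{t-1}+\eta\zeta_t$. Here $\zeta_t$ is the vector $(\xi_t-\la z_t,e_{t-1}\ra)z_t$ minus its mean $-He_{t-1}$ given the past. Since $e_{t-1}$ is independent of $(z_t,\xi_t)$,
\[
\E\zeta_t\zeta_t^\top\preceq\E\big[(\xi_t-\la z_t,e_{t-1}\ra)^2z_tz_t^\top\big]\preceq2\rho H.
\]
Unrolling the recursion and summing gives
\begin{equation}\label{eq:unroll}
n\bar e=\eta^{-1}Q_0e_0+\sum_{t=1}^{n-1}Q_t\zeta_t,\qquad Q_t=\eta\sum_{k=0}^{n-1-t}(I-\eta G)^k.
\end{equation}
The cross moments of these terms vanish, because the $\zeta_t$ are martingale differences. Each $Q_t$ is a function of $H$, so
\[
\E\,\bar e\bar e^\top\preceq\frac\rho{n^2}\Big(\eta^{-2}Q_0^2+2\sum_{t=1}^{n-1}Q_t^2H\Big).
\]
On an eigenvector of $H$ with eigenvalue $\mu$, the matrix $Q_t$ has an eigenvalue between $0$ and $\min\{n/4,1/(\mu+\lambda)\}$. With $q=n\mu$, the corresponding eigenvalue of the right side is at most
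\[
\rho\Big(\min\{1,4/q\}^2+2\min\{q/16,1/q\}\Big)\le\rho\,\frac{5+5/2}{1+q}.
\]
This proves the first claim. If $e_0=0$ and $\lambda>0$, then \eqref{eq:unroll} gives $\E\|\bar e\|_G^2\le(2\rho/n)\tr(HG^{-1})\le2\rho d/n$. \qed

\subsection{Proof of Lemma~\ref{lem:anti}}

First let $M=vv^\top$ with $v\ne0$, and put $\ell=v^\top V^{-1}v$. Given $z_1,\dots,z_n$, the number $\la v,g\ra$ is a linear function of $(e_0,\xi_1,\dots,\xi_n)$. Let $\varsigma$ be the Euclidean norm of its coefficients. Then $\la v,g\ra$ is conditionally $N(0,\varsigma^2)$.

We bound $\varsigma$ from below as in the Gauss--Markov theorem. For any $u\in\R^d$, the inputs $e_0=u$ and $\xi_t=\la z_t,u\ra$ make \eqref{eq:shadow} constant, so they produce $g=u$. By the Cauchy--Schwarz inequality,
\[
\la v,u\ra^2\le\varsigma^2\Big(\|u\|^2+\sum_{t=1}^n\la z_t,u\ra^2\Big).
\]
Take $u=V^{-1}v$. The left side is $\ell^2$, and the bracket has mean $u^\top Vu=\ell$. Hence $\varsigma>0$ and $\E[\ell/\varsigma^2]\le1$. A standard normal $X$ satisfies
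\[
\E|X|^{-1/2}\le1+\int_1^\infty\Pr(|X|<s^{-2})\,ds\le1+\sqrt{2/\pi}<2.
\]
Jensen's inequality gives $\E(\ell/\la v,g\ra^2)^{1/4}=\E(\ell/\varsigma^2)^{1/4}\cdot\E|X|^{-1/2}\le2$.

In general write $M=\sum_kv_kv_k^\top$ with $v_k\ne0$, and put $\ell_k=v_k^\top V^{-1}v_k$. The ratio $\|g\|_M^2/\tr(MV^{-1})$ is a convex combination of the ratios $\la v_k,g\ra^2/\ell_k$, with deterministic weights proportional to $\ell_k$. The claim follows from the convexity of $s\mapsto s^{-1/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Given $g_1,\dots,g_{j-1}$, the draws that train $g_j$ are i.i.d.\ with second moment $H_j$. Also $\E_{x\sim\cD}s_j(x)=\|g_j\|_{H_j}^2$. By Lemma~\ref{lem:sgd} with $\rho=1$ and $\lambda=0$, its conditional mean is at most $8\tr(H_jV_j^{-1})\le8d/n$. Dropping $s_j(x)$ from the denominator in \eqref{eq:design} gives
\[
p_{j+1}(i|x)w_i(x)^2\le\gamma\,p_j(i|x)\|g_j\|_{M_i(x)}^2.
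\]
Summing over $i$ proves the second claim.

For the last claim write $M=M_i(x)$ and $c=w_i(x)^2/\gamma$, and assume $M\ne0$. The matrix $V_j$ is determined by $g_1,\dots,g_{j-1}$. Applying Lemma~\ref{lem:anti} conditionally $J$ times gives
\[
\E\prod_{j=1}^J\big(\tr(MV_j^{-1})/\|g_j\|_M^2\big)^{1/4}\le2^J.
\]
By Markov's inequality, with probability at least $1-2^{-J}$,
\[
\prod_{j=1}^J\tr(MV_j^{-1})\le256^J\prod_{j=1}^J\|g_j\|_M^2.
\]
The product on the right telescopes by \eqref{eq:design}. Since $p_{J+1}(i|x)\le1$, the inequality of arithmetic and geometric means gives
\[
\prod_{j=1}^J\|g_j\|_M^2=\frac{p_{J+1}(i|x)}{p_1(i|x)}\prod_{j=1}^J\big(c+s_j(x)\big)\le KT\big(c+\bar s(x)\big)^J\le2^J\big(c+\bar s(x)\big)^J.
\]
Taking $J$-th roots and applying Lemma~\ref{lem:convex} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

The models use disjoint rounds and the same distribution $\bar p$, so they are conditionally independent. Let $H$ be the second moment of a draw from $\bar p$, so that $\bar V=I+nH$. Put $\xi_t=b_t-\sigma(\la\theta^*,z_t\ra)$ if $z_t\ne0$, and $\xi_t=0$ otherwise. Then $\E[\xi_t|z_t]=0$. Moreover $\E[\xi_t^2|z_t]$ is at most $8\Lambda$ under (U) and at most $\Lambda$ under (L).

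\emph{Model (U).} The error $e_t=\psi_t-\theta^*$ follows the recursion of Lemma~\ref{lem:sgd} with $\lambda=0$, $e_0=-\theta^*$ and $\rho=8\Lambda\ge B^2$. Hence $\E\,\bar e\bar e^\top\preceq64\Lambda\bar V^{-1}$, which gives the claim.

\emph{Model (L).} Every vector $e$ satisfies $\|e\|_M^2\le\|e\|_{\bar V}^2\tr(M\bar V^{-1})$. So it suffices to prove $\E\|\theta_{m,j}-\theta^*\|_{\bar V}^2\le\beta^2$. If $\lambda>1$, then $\theta_{m,j}=0$ and $\|\theta^*\|_{\bar V}^2\le(1+n)B^2\le193B^2/\kappa^2\le\beta^2$. Assume from now on that $\lambda\le1$. Put $G=H+\lambda I$, and note that $\lambda n\ge1$.

Condition on the vector $\theta$ at the start of a run, and put $\delta=\theta^*-\theta$. We can write $\sigma(\la\theta^*,z\ra)-\sigma(\la\theta,z\ra)=\alpha(z)\la\delta,z\ra$ with $\alpha(z)\in[\kappa,1]$. The matrix $G_\alpha=\E[\alpha(z_t)z_tz_t^\top]+\lambda I$ satisfies $\kappa G\preceq G_\alpha\preceq G$. Define
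\[
\psi^*=G^{-1}(G_\alpha\delta-\lambda\theta^*),\qquad Z=\|\delta\|_G+\sqrt\lambda B.
\]
Then
\begin{equation}\label{eq:contract}
\|\delta-\psi^*\|_G\le(1-\kappa)\|\delta\|_G+\sqrt\lambda B,\qquad\|\psi^*\|_G\le Z,\qquad\|\psi^*\|^2\le Z^2/\lambda\le nZ^2.
\end{equation}

Decompose $\psi_t=\psi^*+e_t+f_t$, where $e_t$ follows the recursion of Lemma~\ref{lem:sgd} from $e_0=0$. That lemma gives $\E\|\bar e\|_G^2\le2\Lambda d/n$. Substituting into \eqref{eq:fit} shows that $f_0=-\psi^*$ and $f_t=(I-\eta G)f_{t-1}+\eta\zeta_t'$. Here $\zeta'_t$ is the vector
\[
\big(\alpha(z_t)\la\delta,z_t\ra-\la\psi^*+f_{t-1},z_t\ra\big)z_t
\]
minus its mean $\lambda(\theta+\psi^*)-Hf_{t-1}$ given the past. Therefore $\E\|\zeta_t'\|^2\le8Z^2+2\E\|f_{t-1}\|_G^2$. Using $(I-\eta G)^2\preceq I-\eta G$ and $\eta=1/4$, we obtain
\[
\E\|f_t\|^2\le\E\|f_{t-1}\|^2-\tfrac18\E\|f_{t-1}\|_G^2+\tfrac12Z^2.
\]
Summing over $t\le n$ gives $\sum_{t<n}\E\|f_t\|_G^2\le12nZ^2$, and hence $\sum_{t\le n}\E\|\zeta'_t\|^2\le32nZ^2$. Formula \eqref{eq:unroll} also applies to $f_t$, and $\|Q_tu\|_G^2\le\|u\|^2/\lambda$ for every $u$. Thus
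\[
\E\|\bar f\|_G^2\le\frac{16\|\psi^*\|^2+32nZ^2}{\lambda n^2}\le\frac{48Z^2}{\lambda n}=\frac{\kappa^2Z^2}4.
\]

The error after the run is $\delta-\psi^*-\bar f-\bar e$. Let $E_k$ be the root mean square of the $G$-norm of the error after $k$ runs. Minkowski's inequality, \eqref{eq:contract} and $B^2\le\kappa^2\Lambda d$ give
\[
E_{k+1}\le(1-\kappa/2)E_k+\tfrac32\sqrt\lambda B+\sqrt{2\Lambda d/n}\le(1-\kappa/2)E_k+23\sqrt{\Lambda d/n}.
\]
We have $E_0\le\sqrt2B$ and $(1-\kappa/2)^R\le1/T\le1/n$. Hence $E_R\le(48/\kappa)\sqrt{\Lambda d/n}$. Since $\bar V\preceq nG$, we conclude that $\E\|\theta_{m,j}-\theta^*\|_{\bar V}^2\le nE_R^2\le\beta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Fix $x$ and an epoch $m$, condition on the earlier epochs, and fix a group $i$. Call model $j$ \emph{bad} if
\[
\|\theta_{m,j}-\theta^*\|_{M_i(x)}^2>16\beta^2\tr\big(M_i(x)\bar V^{-1}\big).
\]
By Lemma~\ref{lem:fit}, given the design phase the models are bad independently, each with probability at most $1/16$. So at least half are bad with probability at most $2^J16^{-J/2}=2^{-J}$. Combine this with Lemma~\ref{lem:design} and \eqref{eq:group}. With probability at least $1-2\cdot2^{-J}$, every $y$ in the group satisfies
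\[
\big(\hat r_m(x,y)-\la\theta^*,z(x,y)\ra\big)^2\le2^{13}D\beta^2\big(w_i(x)^2/\gamma+\bar s(x)\big)=2^{-9}\big(w_i(x)^2+\omega_m^2\big),
\]
where $\omega_m=\sqrt{\gamma\bar s(x)}$ is formed from the shadows of epoch $m$. Let $\cE_m(x)$ be the event that this holds for all groups in the first $m$ epochs. It fails with probability at most $2KT2^{-J}\le1/T$. The error at the anchor is zero. So on $\cE_m(x)$, every action satisfies
\begin{equation}\label{eq:err}
\big|\hat r_m(x,y)-\la\theta^*,z(x,y)\ra\big|\le\tfrac1{20}\big(\Gamma_{m-1}(x,y)+\epsilon+\omega_m\big).
\end{equation}

Define $v_0=1/2$ and $v_m=(v_{m-1}+\omega_m)/10$, and put $\tau_m=\epsilon/9+v_m$. Then $\tau_m=(\tau_{m-1}+\epsilon+\omega_m)/10$. We show by induction that $|\Gamma_m(x,y)-\Delta(x,y)|\le\Delta(x,y)/2+\tau_m$ on $\cE_m(x)$. For $m=0$ this follows from $\Delta(x,y)\le1$.

For $m\ge1$, the induction hypothesis gives $\Gamma_{m-1}(x,y)\le\frac32\Delta(x,y)+\tau_{m-1}$. So the right side of \eqref{eq:err} is at most $\Delta(x,y)/2+\tau_m/2$. Let $r^*=\max_y\la\theta^*,z(x,y)\ra$. Every action then has
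\[
\hat r_m(x,y)\le r^*-\Delta(x,y)/2+\tau_m/2,
\]
and a best action has $\hat r_m(x,y)\ge r^*-\tau_m/2$. Hence $\max_y\hat r_m(x,y)$ is within $\tau_m/2$ of $r^*$. The difference in \eqref{eq:gap} is therefore within $\Delta(x,y)/2+\tau_m$ of $\Delta(x,y)$. Truncation at $1$ does not increase this error, which completes the induction.

It remains to bound $v_m$. Let $\|\cdot\|_{L^2}$ denote the root mean square over the history and an independent $x\sim\cD$. Lemma~\ref{lem:design} gives $\|\omega_m\|_{L^2}\le\sqrt{8\gamma d/2^m}$. We have $v_0\le\sqrt{\gamma d}$, and by induction
\[
\|v_m\|_{L^2}\le\frac{\sqrt2+\sqrt8}{10}\sqrt{\gamma d/2^m}\le\sqrt{\gamma d/2^m}.
\]
This proves the lemma. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Inverse binomial sampling, after \citealp{degroot}]\label{lem:ibs}
Draw independent labels that equal $1$ with probability $p=1/(1+e^{-a})$ and $0$ otherwise, where $|a|\le1$. Stop when both values have appeared. Let $k$ be the length of the first run, and let $U=\pm\sum_{l=1}^k1/l$, with the plus sign if the first label is $1$. Then $\E U=a$, $\E U^2\le8$, and the expected number of labels is below $5$.
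\end{lemma}
\begin{proof}
The first $l$ labels all equal $1$ with probability $p^l$, and all equal $0$ with probability $(1-p)^l$. Hence
\[
\E U=\sum_{l\ge1}\frac{p^l-(1-p)^l}l=\log\frac p{1-p}=a,\qquad \E k=e^a+e^{-a}<3.1.
\]
The procedure uses $k+1$ labels, and $U^2\le k\pi^2/6$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[\citealp{kw}; \citealp{ccly}, Theorems 3.2 and 3.3]\label{lem:kw}
Every finite nonempty set $S\subset\R^d$ carries a distribution $\nu$ such that $zz^\top\preceq2d\,\E_{z'\sim\nu}[z'z'^\top]$ for all $z\in S$. Such a distribution can be computed deterministically in time polynomial in $|S|$ and $d$.
\end{lemma}

\begin{lemma}[Trace form of \citealp{ccly}, Lemma 3.4]\label{lem:convex}
Let $V_1,\dots,V_J$ be positive definite with mean $\bar V$, and let $M\succeq0$. Then $\tr(M\bar V^{-1})\le\prod_{j=1}^J\tr(MV_j^{-1})^{1/J}$.
\end{lemma}
\begin{proof}
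For $v\ne0$, the function $1/(v^\top V^{-1}v)=\min\{u^\top Vu:\la u,v\ra=1\}$ is concave in $V$. So $v^\top\bar V^{-1}v$ is at most the harmonic mean of the numbers $v^\top V_j^{-1}v$, and hence at most their geometric mean. Write $M=\sum_kv_kv_k^\top$, sum over $k$, and apply H\"older's inequality.
\end{proof}

\end{document}
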